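# Optimal Flows under Concave Preference Relations in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen and Groenevelt showed that marginal allocation finds an optimal integer supply vector in a network with several sinks, for every preference relation that satisfies two ordinal concavity conditions. Their running time is proportional to the amount of flow. Under the same assumptions (integer capacities, the two conditions, and a subroutine that ranks any two nonnegative integer vectors), we find an optimum with the expected work of polylogarithmically many maximum flow computations and polylogarithmically many comparisons per sink. The algorithm is randomized and never errs. A deterministic version needs a number of comparisons that is quadratic in the number of sinks, up to logarithmic factors. We also show that no method that compares only neighboring vectors runs in polynomial time on this class.

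---

When a capacitated network serves several sinks, the distribution of the flow matters as well as its total. Federgruen and Groenevelt (1986a) express the objective by a complete order on supply vectors with two concavity properties, (R1) and (R2) below. Their main theorem states that an optimal vector is reached by adding one best unit at a time. For a network with arc set $E$ and maximum flow value $V$, their implementation takes $O(V|E|)$ time, which can be exponential in the length of the input.

In this paper we reduce the bound to an expected $|E|^{1+o(1)}(\log \bar u)^{O(1)}$, where $\bar u\ge2$ bounds the integer capacities. We place no further condition on the order. As in the original model, any two nonnegative integer vectors, feasible or not, can be ranked in constant time. To our knowledge, no polynomial bound was known for this class of orders.

Polynomial algorithms are known for more structured objectives. Megiddo (1974), Fujishige (1980) and Gallo, Grigoriadis and Tarjan (1989) treat lexicographic criteria, and Frank and Murota (2022) treat their integer versions. Separable concave functions can be maximized by decomposition (Groenevelt 1991) or by scaling (Hochbaum 1994; Moriguchi and Shioura 2004). Chen et al. (2022) and van den Brand et al. (2023) solve flow problems with suitable convex arc costs to high accuracy in almost-linear time. We claim no gain for these objectives.

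The closest ordinal result is due to Murota and Shioura (2023). They optimize a semi-strictly quasi M♮-convex function of $n$ variables, on an M♮-convex domain of diameter $\Delta$, in $O(n^4\log^2\Delta)$ time. For such functions every local optimum is global, which need not hold under (R1) and (R2).

Two difficulties keep these methods from applying. First, ties can conceal information: we prove that any method that compares only neighboring vectors needs $\Omega(V)$ comparisons, even with two sinks. Second, preferences between units at different sinks can be cyclic, so there need not be a scale of marginal values on which to search for a threshold. We meet the first difficulty with a test on distant vectors. For the second, we construct a reference unit that some run of marginal allocation provably reaches, and that yields a reasonably balanced split.

Several ingredients are borrowed. Splitting at a tight set is the decomposition principle of Fujishige and Groenevelt. Recursion on the two sides of a minimum cut appears in Gallo, Grigoriadis and Tarjan and in Tarjan et al. (2006). Shrinking many sorted lists at once is familiar from Galil and Megiddo (1979) and Frederickson and Johnson (1982).

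Section 1 states the model and the main theorem. Section 2 shows how to compare two units, and Section 3 how to split a problem. Section 4 assembles the algorithm. Section 5 treats special cases and gives examples of the two difficulties.

## 1. Model and Main Result

Let $G=(N,E)$ be a connected directed network with integer capacities and sink set $T$. Several capacitated sources can be merged in the usual way, so we assume a single source $s$. Let $Z\subset\mathbb N^T$, where $\mathbb N=\{0,1,\dots\}$, be the set of net supply vectors of feasible integer flows. Let $v(A)$ be the maximum flow into $A\subseteq T$, and put
$$V=v(T),\qquad L=\log_2(2+|T|V).$$
We write $z(A)=\sum_{t\in A}z_t$, $|z|$ for the sum of all components, $e^t$ for a unit vector, and $\vee$ for the componentwise maximum.

The objective is a complete and transitive relation $\ge_R$ on $\mathbb N^T$, with ties allowed. For all $x,y\in\mathbb N^T$ and $i,j\in T$:

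**(R1)** If $y\ge x$ and $x\ge_R x+e^i$, then $y\ge_R y+e^i$.

**(R2)** If $y\ge x$, $y_i=x_i$ and $x+e^i\ge_R x+e^j$, then $y+e^i\ge_R y+e^j$.

A *comparison* determines the relation between two given vectors of $\mathbb N^T$. An arithmetic step, or the drawing of a random integer, counts as one operation.

**Theorem 1.** *Let $R$ satisfy (R1) and (R2).*

*(a) There is a randomized algorithm that always returns an optimal supply vector and a corresponding flow. In expectation it uses*

- *$O(|T|L^6)$ comparisons;*
- *maximum flow computations on networks with $O(|E|)$ arcs each and $O(|E|L^4)$ arcs in total;*
- *$O(|E|L^4+|T|L^6)$ other operations.*

*(b) There is a deterministic algorithm with the same bounds, except that $|T|L^6$ is replaced by $|T|^2L^5$.*

A maximum flow on $m$ arcs with integer capacities at most $C$ can be computed deterministically in $m^{1+o(1)}\log C$ time (van den Brand et al., Theorem 1.1). All capacities that arise below are at most $|E|\bar u$, and $L=O(\log(|E|\bar u))$. Part (a) therefore gives the time bound announced above.

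### Maximal vectors and cuts

We use the following standard facts (Megiddo; Edmonds 1970). The function $v$ is submodular, and
$$Z=\{z\in\mathbb N^T: z(A)\le v(A)\text{ for all }A\subseteq T\}.$$
For $\theta\in\mathbb N^T$, all maximal elements of $Z[\theta]=\{z\in Z:z\le\theta\}$ have the same total, denoted by $r(\theta)$. The maximal elements of $Z$ are called *bases* and have total $v(T)$. Any $z\in Z[\theta\vee\theta']$ is the componentwise maximum of an element of $Z[\theta]$ and an element of $Z[\theta']$, so
$$r(\theta\vee\theta')\le r(\theta)+r(\theta').\tag{1}$$

To compute $r(\theta)$, join each sink $t$ to a new terminal by an arc of capacity $\theta_t$ and find a maximum flow. Let $f$ be its restriction to $G$, and $z^\theta$ its supply vector. Let $X$ be the set of nodes reachable from $s$ in the residual network of $f$ in $G$. Put $O=T\cap X$ and $S=T\setminus X$. We call $(f,X,S,O)$ the *cut of* $\theta$.

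The flow $f$ saturates the arcs leaving $X$ and vanishes on those entering $X$. Hence
$$z^\theta(S)=v(S);\qquad z^\theta_t=\theta_t\ \text{ and }\ z^\theta+e^t\in Z\quad(t\in O);\qquad r(\theta)=v(S)+\theta(O).\tag{2}$$

### Marginal sequences

Sink $i$ is *open* at $p\in Z$ if $p+e^i\in Z$. An open sink $i$ is *best* if $p+e^i\ge_R p+e^j$ for every open $j$. A *marginal sequence* $0=p^0,p^1,\dots$ adds one unit to a best sink at each step, whether or not this is an improvement. Every marginal sequence can be continued until it reaches a base.

The next lemma is the fixed-total form of the theorem of Federgruen and Groenevelt (1986a, b). We include the proof to show that it needs only (R2).

**Lemma 1.** *Under (R2), the term $p^n$ of any marginal sequence is optimal among the feasible vectors of total $n$.*

**Proof.** Choose an optimal $y$ of total $n$, and $q\le n$ with $y\ge p^q$, so that $q$ is as large as possible. Suppose $q<n$ and let $p^{q+1}=p^q+e^i$. Then $y_i=p^q_i$.

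Since $r(y+e^i)\ge n$, the vector $p^{q+1}$ extends to a feasible $y'\le y+e^i$ of total $n$. Thus $y'=y+e^i-e^j$ with $j\ne i$ and $y_j>p^q_j$. Sink $j$ is open at $p^q$, so $p^q+e^i\ge_R p^q+e^j$. Applying (R2) to $y-e^j\ge p^q$ gives $y'\ge_R y$. This contradicts the choice of $q$. ∎

## 2. Comparing Two Units

The *unit* $(i,a)$ is the step that raises the supply of sink $i$ from $a$ to $a+1$. For $i\ne j$, write $(i,a)\succeq(j,c)$ if
$$y+e^i\ge_R y+e^j\quad\text{for all }y\in\mathbb N^T\text{ with }y_i\le a,\ y_j\ge c.\tag{3}$$
This relation is preserved when $a$ is decreased. It need not be transitive.

**Lemma 2.** *Assume (R2). Given units $(i,A)$ and $(j,C)$ with $i\ne j$, one can establish one of the statements $(i,A)\succeq(j,C)$ and $(j,C)\succeq(i,A)$ deterministically, with $O(\log(2+\min(A,C)))$ comparisons and operations.*

**Proof.** Write $[a,c]$ for $ae^i+ce^j$. Call $[a,c]$ an *$i$-cell* if $[a+1,c]>_R[a,c+1]$, a *$j$-cell* if the opposite strict relation holds, and *neutral* otherwise. We say that it lies in column $a$ and row $c$. The contrapositive of (R2) gives the first two of the following facts.

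(i) If $[a,c]$ is an $i$-cell, so is $[a',c]$ for all $a'\le a$.

(ii) If $[a,c]$ is a $j$-cell, so is $[a,c']$ for all $c'\le c$.

(iii) There is no pair consisting of an $i$-cell $[a,c]$ and a $j$-cell $[a',c']$ with $a'\le a$ and $c\le c'$. Otherwise $[a',c]$ would be of both kinds.

Call column $a\le A$ *clear* if $[a,C]$ is not a $j$-cell. Call row $c\le C$ *clear* if $[A,c]$ is not an $i$-cell. By (R2), if all columns are clear then $(i,A)\succeq(j,C)$, and if all rows are clear then $(j,C)\succeq(i,A)$. For a cell $[a,c]$ with $a\le A$ and $c\le C$, facts (i)–(iii) show that

- if it is an $i$-cell, columns $0,\dots,a$ are clear;
- if it is a $j$-cell, rows $0,\dots,c$ are clear;
- if it is neutral, column $a$ and row $c$ are clear.

We maintain intervals $I$ of columns and $J$ of rows, outside which all columns and rows are clear. Initially $I=\{0,\dots,A\}$ and $J=\{0,\dots,C\}$. We stop when either is empty.

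Let $a=\max I$, $c=\max J$ and $\lambda=\min(|I|,|J|)$. If $\lambda=1$, testing the cell $[a,c]$ empties one of the intervals. Otherwise put $h=\lceil\lambda/3\rceil$, so that $2h\le\lambda$, and define the diagonal
$$D(a,c)=\{[a-h+1+q,\ c-q]:0\le q<h\}.$$
Its cells describe the successive unit exchanges that lead from $[a-h+1,c+1]$ to $[a+1,c-h+1]$. To *test* the diagonal, compare these two vectors. If the second is strictly better, the diagonal contains an $i$-cell. If the first is strictly better, it contains a $j$-cell. If they tie, then either all its cells are neutral or both kinds occur.

Test $D(a,c)$, $D(a-h,c)$ and $D(a,c-h)$, all of which lie in $I\times J$. If a test reveals an $i$-cell, cut $I$ down to its last $2h-1$ elements. If a test reveals a $j$-cell, do the same with $J$.

Suppose all three tests are ties. We claim that every cell of $D(a,c)$ is neutral. If not, this diagonal contains both kinds. By (i), $D(a-h,c)$ contains an $i$-cell, and hence also a $j$-cell. By (ii), $D(a,c-h)$ contains a $j$-cell, and hence also an $i$-cell. The $j$-cell in $D(a-h,c)$ has column at most $a-h$ and row greater than $c-h$. The $i$-cell in $D(a,c-h)$ has column greater than $a-h$ and row at most $c-h$. This contradicts (iii). We may therefore delete the last $h$ elements of both $I$ and $J$.

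In every case, three comparisons reduce $\lambda$ to at most $\max(2h-1,\lambda-h)\le5\lambda/6$. ∎

We call this procedure a *duel*. Its *winner* is the unit on the left of the established relation. The lower-numbered sink always plays the role of $i$, so the winner depends only on the unordered pair of units.

## 3. Checkpoints and Decomposition

A *subproblem* consists of a network with sink set $U\subseteq T$ and an offset $o\in\mathbb N^U$. Vectors on $U$ are extended by zeros when necessary. For each $w\in\mathbb N^T$ that vanishes on $U$, define an order on $\mathbb N^U$ by
$$y\ge_w y'\iff o+w+y\ \ge_R\ o+w+y'.$$
Each of these orders satisfies (R2). A *solution* of the subproblem is a base that is optimal among the bases under *every* order $\ge_w$. This requirement lets us combine solutions although the objective is not separable.

Within a subproblem, $Z$, $v$ and $r$ refer to its own network, and $\rho=v(U)$ is its *value*. In a duel, the unit $(i,a)$ stands for $(i,o_i+a)$. Thus (3) holds for the winner under every order $\ge_w$.

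We call $\theta\in\mathbb N^U$ a *checkpoint* if, for every $w$, some marginal sequence for $\ge_w$ contains a maximal element of $Z[\theta]$.

### Splitting at a checkpoint

Pair each original arc with a reverse arc of capacity zero, so that passing to a residual network creates no new arcs. Given the cut $(f,X,S,O)$ of $\theta$, form two subproblems.

- $G_1$ is obtained by shrinking $X$ into the source and giving capacity zero to the arcs that enter it. Its sinks are $S$, and its offset is $o|_S$.
- $G_2$ is the residual network of $f$ restricted to $X$. Its sinks are $O$, and its offset is $(o+\theta)|_O$.

The two networks share no arc, and no node other than the source.

**Lemma 3.** *Let $\theta$ be a checkpoint. The values of $G_1$ and $G_2$ are $v(S)\le r(\theta)$ and $\rho-r(\theta)$, respectively. If $z^1$ and $z^2$ solve these subproblems, then $(z^1,\theta|_O+z^2)$ solves the given one.*

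**Proof.** The arcs leaving $X$ have total capacity $v(S)$, and $f$ saturates them. So $G_1$ has value $v(S)$. Let
$$F=\{z\in Z: z(S)=v(S),\ z\ge\theta\text{ on }O\}.$$

A flow with supply vector $z\in F$ saturates the arcs leaving $X$ and vanishes on those entering $X$, just as $f$ does. Its restriction to $G_1$ delivers a base of $G_1$. Its difference from $f$ inside $X$ is a flow in $G_2$ that delivers $(z-\theta)|_O$. Conversely, a maximum flow in $G_1$ and any feasible flow in $G_2$ fit together in this way. Hence $F$ consists exactly of the vectors $(y^1,\theta|_O+y^2)$ with $y^1$ a base of $G_1$ and $y^2$ feasible in $G_2$.

Fix $w$. By (2), every maximal element of $Z[\theta]$ lies in $F$, and so does every feasible vector above it. Since $\theta$ is a checkpoint, Lemma 1 shows that $F$ contains a base $z^*=(y^1,\theta|_O+y^2)$ that is optimal under $\ge_w$. Consequently $G_2$ has value $\rho-v(S)-\theta(O)=\rho-r(\theta)$, and $y^2$ is a base of $G_2$.

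A solution is optimal whatever the supplies outside its own subproblem. Therefore
$$(z^1,\theta|_O+z^2)\ \ge_w\ (y^1,\theta|_O+z^2)\ \ge_w\ z^*.\qquad∎$$

### Constructing a checkpoint

Let $b\in\mathbb N^U$ satisfy $r(b)<\rho$, and let $S$ and $O$ now belong to the cut of $b$. By (2), $O$ is nonempty.

**Procedure (Reference Unit).**

1. Hold a knockout tournament of duels among the units $(t,b_t)$, $t\in O$. Let $(g,b_g)$ be the overall winner, and set $d_g=b_g$.
2. For $i\ne g$, put $\bar d_i=b_i$ if $i\in O$ and $\bar d_i=\rho$ if $i\in S$. By bisection, with duels against $(g,b_g)$, find $d_i\in\{0,\dots,\bar d_i\}$ such that
$$d_i=0\ \text{ or }\ (i,d_i-1)\succeq(g,b_g),\tag{4}$$
$$d_i=\bar d_i\ \text{ or }\ (g,b_g)\succeq(i,d_i).\tag{5}$$

The bisection maintains (4) at the lower end of its interval and (5) at the upper end. It does not require the outcomes of the duels to be monotone.

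**Lemma 4.** *Let $x\in\mathbb N^U$ satisfy $x_g\le b_g+1$. For each $i\ne g$, suppose that $x_i=0$ or $(i,x_i-1)\succeq(g,b_g)$. Then $\theta=d\vee x$ is a checkpoint, and $r(\theta)\le r(b)+|x|$.*

**Proof.** We first show that if $p\in Z$ and $p\le b$ on $O$, then every $t\in O$ is open at $p$. For $A\subseteq U$, (2) and submodularity give
$$\begin{aligned}(p+e^t)(A)&\le v(A\cap S)+(z^b+e^t)(A\cup S)-z^b(S)\\&\le v(A\cap S)+v(A\cup S)-v(S)\le v(A).\end{aligned}$$

Fix $w$. Take a longest marginal sequence that stays in $Z[d]$, and let $p$ be its last term. All sinks of $O$ are open at $p$, so a best sink exists. By the choice of the sequence, every best sink $j$ has $p_j=d_j$.

We claim that $g$ is best at $p$. Let $j\ne g$ be best. If $(g,b_g)\succeq(j,d_j)$, then $g$ is best by (3). Otherwise (5) gives $p_j=\bar d_j$. An open sink cannot have $p_j=\rho$, so $j\in O$ and $p_j=b_j$. Let $i\in O$ be the sink that eliminated $j$ from the tournament. Since $(i,b_i)\succeq(j,b_j)$ and $p_i\le b_i$, sink $i$ is also best. It survived longer in the tournament than $j$, so repeating the argument proves the claim.

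In particular $p_g=b_g$. A sink that is open at a vector $q\ge p$ is also open at $p$. Hence (R2) yields
$$q+e^g\ge_w q+e^j\quad\text{whenever }q\in Z,\ q\ge p,\ q_g=b_g\text{ and }j\text{ is open at }q.\tag{6}$$
This holds whether or not $g$ is open at $q$.

Let $\theta'$ be $\theta$ with its $g$-component replaced by $b_g$. Continue the sequence from $p$ as far as possible within $Z[\theta']$, ending at $q$. Suppose an open sink $i$ has $q_i<\theta'_i$. Then $i\ne g$, and $(i,\theta_i-1)\succeq(g,b_g)$ by (4) and the assumption on $x$. Thus $q+e^i\ge_w q+e^g$, and $i$ is best by (6). The sequence could then be continued, a contradiction. So $q$ is maximal in $Z[\theta']$.

If $q$ is not maximal in $Z[\theta]$, then $\theta_g=b_g+1$ and $g$ is open at $q$. By (6), $g$ is best, and the next term $q+e^g$ is maximal in $Z[\theta]$. Hence $\theta$ is a checkpoint.

Finally, $r(d)\le v(S)+b(O)=r(b)$, so (1) gives $r(\theta)\le r(b)+|x|$. ∎

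## 4. The Algorithm

By Lemma 3, we want a checkpoint for which $r(\theta)$ is close to neither $0$ nor $\rho$. By Lemma 4, it suffices to have $r(b)$ small and to know a sizable feasible vector $x$ whose units are at least as good as the reference unit. We do not know in advance which sink will win the tournament, so we prepare such a vector for every candidate.

Let $\rho\ge2$ and $k=|U|$, and put
$$K=\lceil22\ln(k\rho)\rceil,\qquad\sigma=\lceil512\ln(8kK)\rceil.$$
To *estimate* a probability means to take its observed frequency in $\sigma$ fresh independent samples. Duels are held only when their outcomes are needed.

**Algorithm I (Balanced Checkpoint).**

1. Set $lo_t:=0$ and $hi_t:=\rho$ for $t\in U$.
2. Perform the following round until $lo=hi$, but at most $K$ times.

   (a) Let $P=\{t:lo_t<hi_t\}$, and let $\mu$ be the distribution on $P$ proportional to $hi_t-lo_t$. Set $m_t=\lfloor(lo_t+hi_t)/2\rfloor$. For $i,j\in P$, write $i\to j$ if $i=j$ or if $(i,m_i)$ wins its duel with $(j,m_j)$.

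   (b) For $i\in P$, estimate $\alpha_i=\mu\{j:i\to j\}$. Let $H$ be the set of sinks whose estimate is at least $7/32$. Put $c_t=m_t+1$ on $H$ and $c_t=0$ elsewhere. Compute a maximal element $y$ of $Z[c]$.

   (c) If $|y|\le\rho/(4K)$, set $lo:=lo\vee c$.

   (d) Otherwise, for $j\in P$, estimate $\beta_j=\sum_{i:\,i\to j}y_i/|y|$ by sampling from the distribution $y/|y|$. For each $j$ whose estimate is at least $1/16$, set $hi_j:=m_j$ and attach this round to $j$, replacing any earlier one.
3. If $lo\ne hi$, return to Step 1. Otherwise set $b:=lo$, and find $g$ and $d$ by the Reference Unit procedure.
4. Take the vector $y$ and the relation $\to$ of the round attached to $g$. Set $x_i:=y_i$ if $i\to g$, and $x_i:=0$ for all other $i\in U$. If $|x|<\rho/(128K)$, return to Step 1.
5. If $|x|>\lceil\rho/4\rceil$, decrease components of $x$ until $|x|=\lceil\rho/4\rceil$. Output $\theta=d\vee x$.

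**Lemma 5.** *Algorithm I is well defined, and its output is always a checkpoint with*
$$\frac{\rho}{128K}\le r(\theta)\le\frac{3\rho}{4}.\tag{7}$$
*Each attempt produces an output with probability at least $1/2$. If exact values replace the estimates, the first attempt produces an output.*

**Proof.** We first allow the estimates to be arbitrary. By (1), each execution of Step 2(c) increases $r(lo)$ by at most $\rho/(4K)$. Hence $r(b)\le\rho/4$ in Step 3, and the procedure applies. Since $g\in O$, (2) gives $hi_g=b_g\le r(b)<\rho$. So a round is attached to $g$, and $m_g=b_g$ in that round.

The vector $x$ is feasible because $x\le y$. We have $x_g\le m_g+1=b_g+1$. If $i\ne g$ and $x_i>0$, then $x_i-1\le m_i$ and $(i,m_i)\succeq(g,b_g)$. Lemma 4 therefore applies, and for $\rho\ge2$ it gives
$$r(\theta)\le\lfloor\rho/4\rfloor+\lceil\rho/4\rceil\le3\rho/4.$$
Also $r(\theta)\ge|x|\ge\rho/(128K)$. This proves (7).

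An attempt makes at most $2kK$ estimates. By the inequality of Hoeffding (1963), and conditionally on the past, each has an error exceeding $1/32$ with probability at most $2e^{-\sigma/512}\le1/(4kK)$. With probability at least $1/2$, then, all errors are at most $1/32$. We show that the attempt succeeds in this event.

Consider one round, and let $B=\{i\in P:\alpha_i<1/4\}$. For all $i,j\in P$, either $i\to j$ or $j\to i$. The usual score count for tournaments gives
$$\tfrac12\mu(B)^2\le\sum_{i\in B}\mu_i\alpha_i\le\tfrac14\mu(B).$$
Thus $\mu(B)\le1/2$. Since $H\supseteq P\setminus B$, Step 2(c), if executed, updates sinks of total $\mu$-weight at least $1/2$.

Every $i\in H$ has $\alpha_i\ge3/16$, and $y$ is supported on $H$. If Step 2(d) is executed, then
$$\sum_j\mu_j\beta_j=\sum_i\frac{y_i}{|y|}\,\alpha_i\ge\frac3{16}.$$
The sinks with $\beta_j\ge3/32$ therefore have $\mu$-weight at least $3/32$, and all of them are updated.

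An update at least halves $hi_t-lo_t$. So each round multiplies $|hi-lo|$ by at most $1-3/64$. Since $k\rho\,e^{-3K/64}<1$, we reach $lo=hi$ within $K$ rounds.

In the round attached to $g$, we have $\beta_g\ge1/32$ and $|y|>\rho/(4K)$. Step 4 thus finds $|x|=\beta_g|y|>\rho/(128K)$, and the attempt succeeds. ∎

**Algorithm II (Optimal Base).**

1. If $\rho=0$, return $0$.
2. If $\rho=1$, hold a knockout tournament among the units $(t,0)$ of the sinks open at $0$. Return $e^g$, where $(g,0)$ is the winner.
3. Otherwise find a checkpoint by Algorithm I. Solve $G_1$ and $G_2$ recursively, and combine their solutions as in Lemma 3.

**Proposition 1.** *Assume (R2). Applied to $G$ with offset zero, Algorithm II returns an optimal base. In expectation it uses $O(|T|L^5)$ comparisons, maximum flow computations on $O(|E|L^3)$ arcs in total, and $O(|E|L^3+|T|L^5)$ other operations. With exact values in Algorithm I it is deterministic, and $|T|L^5$ is replaced by $|T|^2L^4$.*

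**Proof.** Step 2 is correct by (3) with $y=0$ and the transitivity of each $\ge_w$. Correctness in general follows by induction on $\rho$ from Lemmas 3 and 5.

In every subproblem $K=O(L)$ and $\sigma=O(L)$. By Lemma 3 and (7), each child has value at most $(1-1/(128K))\rho$. The recursion therefore has depth $O(L^2)$.

The inequalities $o_i+\rho\le V$ pass from a subproblem to its children, because $\theta(O)\le r(\theta)$. Hence every duel costs $O(L)$.

One attempt of Algorithm I uses $O(K)$ maximum flow computations and $O(kK\sigma+k\log\rho)=O(kL^2)$ duels. The expected number of attempts is at most two. A subproblem thus costs, in expectation, $O(kL^3)$ comparisons and $O(L)$ maximum flow computations on its own network, with $k$ terminal arcs added. Its remaining work is $O(kL^3)$ plus $O(L)$ scans of that network. With exact values there is one attempt, with $O(k^2L)$ duels and $O(k^2L^2)$ comparisons.

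Subproblems at the same depth have disjoint sets of sinks, arcs and nonsource nodes. Summing over each depth, and then over the $O(L^2)$ depths, gives the stated bounds. ∎

It remains to choose the total supply. This is the only place where (R1) is used.

**Proof of Theorem 1.** Compute $V$. For $0\le n\le V$, attach a new source to $s$ by an arc of capacity $n$. The bases of the resulting network are the feasible vectors of total $n$, and Algorithm II finds an optimal one, $z^n$.

Let $p^0,\dots,p^V$ be a marginal sequence in $G$. By Lemma 1, $z^n$ and $p^n$ are tied. Suppose $p^n\ge_R p^{n+1}$, and consider a later step $p^{n'+1}=p^{n'}+e^t$. Sink $t$ is open at $p^n$, so
$$p^n\ge_R p^{n+1}\ge_R p^n+e^t.$$
By (R1), $p^{n'}\ge_R p^{n'+1}$. The sequence $z^0,\dots,z^V$ is therefore strictly improving up to some index, and never improves after it.

Let $n^*$ be the least $n<V$ with $z^n\ge_R z^{n+1}$, or $V$ if there is none. Then $z^{n^*}$ is optimal in $Z$. Bisection finds $n^*$ with $O(L)$ calls to Algorithm II and $O(L)$ further comparisons. One more maximum flow computation produces a flow that delivers $z^{n^*}$. Both parts of the theorem now follow from Proposition 1. ∎

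## 5. Special Cases and Examples

### Trees

If the underlying graph of $G$ is a tree, so are those of $G_1$ and $G_2$, because $X$ is connected and contains $s$. Each maximum flow is then found by one upward pass and one downward pass. For tree-structured resource constraints and any order satisfying (R1) and (R2), we obtain an elementary algorithm with expected time $O(|E|L^4+|T|L^6)$.

### Bipartite Graphs

In the bipartite model of Federgruen and Groenevelt (1986a), every supplier is joined to every sink. If there are at least as many suppliers as sinks, then $|T|^2\le|E|$. Theorem 1(b) then gives the bound $|E|^{1+o(1)}(\log\bar u)^{O(1)}$ deterministically.

### Local Comparisons

Call a comparison *$\delta$-local* if the two vectors differ by at most $\delta$ in each component. Marginal allocation makes only $1$-local comparisons. The next result shows that comparisons of distant vectors, such as those in Lemma 2, cannot be avoided. We write $\mathbf 1(\cdot)$ for an indicator.

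**Theorem 2.** *Let $\delta\ge1$ be an integer, and let $Z=\{z\in\mathbb N^2:z_1+z_2\le V\}$ with $V=2n>0$. Suppose an algorithm makes at most $Q$ comparisons, all $\delta$-local, and finds an optimum with probability at least $2/3$ for every order satisfying (R1) and (R2). Then $Q\ge V/(12\delta)$.*

**Proof.** Consider the $2n$ orders induced by
$$\phi_{t,a}(z)=2|z|-\mathbf 1(z_t>a),\qquad t\in\{1,2\},\quad 0\le a<n.$$
These functions are strictly increasing, so (R1) holds vacuously. The marginal return of sink $t$ is $1$ if $z_t=a$ and $2$ otherwise. That of the other sink is always $2$. Hence (R2) holds.

The optima of $\phi_{t,a}$ are the vectors with $|z|=2n$ and $z_t\le a$. Any one vector is thus optimal for at most $n$ of the orders.

Fix the random choices of the algorithm, and follow its execution on the order induced by $|z|$, which also satisfies (R1) and (R2). A comparison of $x$ and $y$ can have a different outcome under $\phi_{t,a}$ only if
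$$\min(x_t,y_t)\le a<\max(x_t,y_t).$$
This holds for at most $2\delta$ pairs $(t,a)$. So the output is the same for all but at most $2\delta Q$ of the $2n$ orders, and the algorithm is correct for at most $n+2\delta Q$ of them. Averaging over the random choices gives $n+2\delta Q\ge4n/3$. ∎

### Cyclic Preferences

**Example.** Take sinks $1,2,3$, with subscripts read cyclically, and let
$$\phi(z)=2|z|+\sum_{i=1}^3 3i\,\mathbf 1(z_i\ge1)-\sum_{i=1}^3\mathbf 1(z_i\ge2,\ z_{i+1}=0).$$
The marginal return $\Delta_i(z)=\phi(z+e^i)-\phi(z)$ is $3i+2$ or $3i+3$ if $z_i=0$. It is $1$ if $z_i=1$ and $z_{i+1}=0$, and it is $2$ in all other cases. Thus (R1) holds vacuously.

To check (R2), let $i\ne j$, $\Delta_i(x)\ge\Delta_j(x)$, $y\ge x$ and $y_i=x_i$.

- If $x_i=0$, then either $y_j\ge1$, or $x_j=y_j=0$ and $i>j$. In both cases $\Delta_i(y)>\Delta_j(y)$.
- If $x_i\ge1$, then $x_j\ge1$. Two sinks cannot both have marginal return $1$, so $\Delta_i(x)=2$. It follows that $\Delta_i(y)=2\ge\Delta_j(y)$.

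Now let only sinks $i$ and $i+1$ receive flow, with at most two units each and three in total. The unique optimum is $2e^i+e^{i+1}$. A fixed priority list of units that served all three networks would have to put $(1,1)$ before $(2,1)$, $(2,1)$ before $(3,1)$, and $(3,1)$ before $(1,1)$. No such list exists, which is why Section 3 chooses its reference unit with the help of the network.
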